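# Constant Rank, Centering, and the Rate of an Interior-Point Method without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Ralph–Wright infeasible-interior-point method for smooth monotone variational inequalities when strict complementarity fails. We assume a bounded feasible set with a Slater point, nonsingular Newton systems, and second-order sufficiency. The method converges linearly under the constant rank constraint qualification, and we identify the weakest condition on the constraints with this property. When that condition fails, the method can be sublinear for almost every strongly convex quadratic objective with the given gradient at the solution. For a centering parameter $\sigma<1/3$ and a small acceptance threshold for fast steps, the gap has exact order $k^{-2(1-\sigma)/(1-3\sigma)}$ from an open set of starting points. The value $1/3$ is sharp: above it, a small threshold and short trial steps give linear convergence. Changing one acceptance test gives linear convergence for all admissible parameters and keeps superlinear convergence under strict complementarity.

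## 1 Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be monotone, let $g:\mathbb R^N\to\mathbb R^P$ have convex components, and put $\mathcal C=\{z\mid g(z)\le0\}$. Our subject is the problem

$$\text{find } z\in\mathcal C \text{ with } (z'-z)^T\Phi(z)\ge0 \text{ for all } z'\in\mathcal C. \tag{1}$$

With $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$, its optimality system is

$$f(z,\lambda)=0,\qquad y+g(z)=0,\qquad(\lambda,y)\ge0,\qquad\lambda^Ty=0. \tag{2}$$

Ralph and Wright [12] solve (2) by straight-line searches along perturbed Newton directions, keeping the residuals below a multiple of the gap $\mu=\lambda^Ty/P$. They prove superlinear convergence with nonunique multipliers, using strict complementarity, a second-order condition, and the constant rank constraint qualification (CRCQ). In [13] they show that the CRCQ can be deleted from this theorem.

Does the CRCQ then have any bearing on the speed of the method? We show that it does, once strict complementarity is dropped. Let $z^*$ be a solution satisfying second-order sufficiency. Let $\mathcal B$ index the constraints that have a positive multiplier in some solution of (2) at $z^*$. The deciding property is the *invariance condition*:

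$$\text{for each } t\in\ker Dg_{\mathcal B}(z^*),\quad D_zf(z^*,\lambda)\,t\ \text{ is the same for all multipliers }\lambda. \tag{3}$$

Under the assumptions listed in Section 3, the CRCQ implies (3), and (3) implies linear convergence. When strict complementarity fails, (3) is also necessary for linear convergence to hold for all admissible parameters and all admissible mappings with the given value $\Phi(z^*)$. Without (3) the guarantee is $\mu_k=O(k^{-2})$, and no larger exponent is valid for all parameters.

The mechanism is as follows. During short steps with centering parameter $\sigma$, the multiplier estimate drifts along the multiplier set, and its distance from its limit behaves like $\mu^{\sigma/(1-\sigma)}$. The primal direction has size $\mu^{1/2}$. If (3) fails, the product of these two motions enters the residual $f$, where the line search tolerates only $O(\mu)$. The product is too large precisely when $\sigma<1/3$. The steps then stay short, and the pattern sustains itself.

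For linear complementarity problems, Monteiro and Wright [11] showed that a loss of strict complementarity restricts the usual methods to a linear rate. Mizuno [10] and Sturm [14] recovered superlinear rates with different steps. Tseng [15] proved linear convergence for monotone complementarity problems whose mapping is affine, or smooth and uniformly nondegenerate. The interior-point analyses for dependent nonlinear constraints in [12, 13, 16] assume strict complementarity.

Without that assumption, the closest work concerns the central path. Wright and Orban [17] study its distance from the solution and its direction of approach; see also Grossmann, Klatte, and Kummer [6]. Da Cruz Neto, Ferreira, and Monteiro [2] characterize its limit for a class that includes certain quadratically constrained problems. Our Lemmas 4 and 6 are estimates of this kind, which we need on a whole neighborhood of the path.

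Other algorithms have other guarantees. Stabilized Newton methods with variational subproblems are locally superlinear under a second-order condition [5]. A regularized barrier method solves smooth convex programs in $\tilde O(\epsilon^{-2/3})$ iterations [8]. Our results concern the unmodified primal-dual step with a residual test of the kind used in [3, 12]. For this step we know of no earlier characterization of linear convergence, and no earlier exact sublinear rate caused by nonunique multipliers.

Section 2 recalls the algorithm and introduces a weighted variant. Section 3 proves global convergence and states the rate theorems. Section 4 discusses (3), and Section 5 contains the main proofs. Section 6 shows that the weighted variant needs neither (3) nor a restriction on the centering parameter.

### Notation and Terminology

The vector of ones is $e$, and $\Lambda$, $Y$ are the diagonal matrices formed from $\lambda$, $y$. Products and quotients of vectors are componentwise. Positive constants $c$, $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A superscript $+$ marks a value after a step of length $\alpha$.

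Let $\mathcal S_\lambda$ be the multiplier set at $z^*$, and put $y^*=-g(z^*)$. Let $\mathcal N=\{i\mid y_i^*>0\}$, and let $\mathcal J$ contain the indices outside $\mathcal B\cup\mathcal N$. *Strict complementarity* means $\mathcal J=\emptyset$. We write

$$a_i=\nabla g_i(z^*),\quad Q_i=D^2g_i(z^*),\quad A=Dg_{\mathcal B}(z^*),\quad V=\ker A,\quad U=\ker A^T,$$

and denote the orthogonal projectors onto $V$ and $U$ by $\Pi_V$ and $\Pi_U$. Finally,

$$Q(u)=\sum_{i\in\mathcal B}u_iQ_i,\qquad H(\ell)=D\Phi(z^*)+Q(\ell),\qquad q(t,d)=(t^TQ_id)_{i\in\mathcal B}.$$

Differences of multipliers span $U$, so (3) says that $Q(u)t=0$ for all $u\in U$ and $t\in V$.

## 2 The Algorithm and a Weighted Variant

Put $r_f=-f(z,\lambda)$ and $r_g=y+g(z)$. Search directions solve

$$\begin{bmatrix}D_zf&Dg^T&0\\-Dg&0&-I\\0&Y&\Lambda\end{bmatrix}\begin{bmatrix}\Delta z\\\Delta\lambda\\\Delta y\end{bmatrix}=\begin{bmatrix}r_f\\r_g\\-\Lambda Ye+\sigma\mu e\end{bmatrix}. \tag{4}$$

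The admissible parameters of [12] are

$$\chi,\kappa,\hat\tau\in(0,1),\quad\bar\sigma,\bar\gamma\in(0,\tfrac12),\quad\bar\alpha\in(0,1],\quad\beta_{\min}>0,$$
$$0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,\qquad0<\rho<\min\{(\bar\gamma/2)^{1/\hat\tau},1-\kappa\}.$$

Define $\gamma_j=\gamma_{\min}+\bar\gamma^j(\gamma_{\max}-\gamma_{\min})$ and $\beta_j=\beta_{\min}\prod_{i=1}^j(1+\bar\gamma^i)$. The $\beta_j$ have a finite upper bound $\beta_{\max}$. Let $\Omega_j$ be the set of points with

$$(\lambda,y)>0,\qquad\Lambda Ye\ge\gamma_j\mu e,\qquad\|r_g\|\le\beta_j\mu,\qquad\|r_f\|\le\beta_j\mu. \tag{5}$$

The *basic algorithm* starts in $\Omega_0$. If $j$ fast steps have been accepted so far, iteration $k$ proceeds as follows.

**fast:** If $1-\mu^{\hat\tau}/\bar\gamma^j>0$, solve (4) with $\sigma=0$. Backtrack from this step length by factors of $\chi$ until the new point is in $\Omega_{j+1}$. Accept the point if $\mu^+\le\rho\mu$.

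**safe:** If no fast step was accepted, solve (4) with some $\sigma=\sigma_k\in[\bar\sigma,\frac12]$. Backtrack from a *trial step* in $[\bar\alpha,1]$ until the new point is in $\Omega_j$ and

$$\mu^+\le(1-\alpha\kappa(1-\sigma))\mu. \tag{6}$$

Our *weighted algorithm* differs in one place. At iteration $k$ it replaces the last test in (5) by $\|r_f\|\le\beta_jw_k\mu$, where

$$w_k=\max\big\{w_{k-1},\ \|\min(\lambda^k,y^k)\|_\infty/\mu_k\big\},\qquad w_{-1}=1. \tag{7}$$

For the basic algorithm we put $w_k=1$.

Let $\Omega$ be the set (5) with $\gamma_{\min}$ and $\beta_{\max}$ in place of $\gamma_j$ and $\beta_j$. Let $\Omega'\supset\Omega$ be obtained by relaxing the last bound to $\|r_f\|\le\beta_{\max}\max(\mu,\sqrt{P\mu})$. The basic iterates lie in $\Omega$. The weighted iterates lie in $\Omega'$, because $\mu_k$ decreases and $\min(\lambda_i,y_i)\le\sqrt{P\mu}$.

## 3 Convergence

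### 3.1 Global Convergence

**Assumption 1** *$\Phi$ is monotone, each $g_i$ is convex, and $D\Phi$ and the $D^2g_i$ exist and are locally Lipschitz.*

**Assumption 2** *$d^TD_zf(z,\lambda)d>0$ for all $z$, all $\lambda>0$, and all nonzero $d\in\ker Dg(z)$.*

**Assumption 3** *$\mathcal C$ is bounded, and $g(\bar z)<0$ for some $\bar z$.*

Assumption 2 makes (4) nonsingular when $(\lambda,y)>0$, since elimination leaves the positive definite matrix $D_zf+Dg^T\Lambda Y^{-1}Dg$. Our first lemma is a quantitative form of [12, Lemma 1].

**Lemma 1** *In either algorithm, suppose that the safe directions at iterate $k$ satisfy, for some $K_k\ge1$, all $i$, and all $\alpha\in[0,1]$,*

$$|\Delta\lambda_i\Delta y_i|\le K_k\mu,\quad\|r_g^+-(1-\alpha)r_g\|\le\alpha^2K_k\mu,\quad\|r_f^+-(1-\alpha)r_f\|\le\alpha^2K_kw_k\mu.$$

*Then $\mu_{k+1}\le(1-c/K_k)\mu_k$. In particular, $\mu_k\to0$ Q-linearly if $K_k=O(1)$, and $\mu_k=O(k^{-1/a})$ if $K_k=O(\mu_k^{-a})$ with $a>0$.*

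*Proof.* The last row of (4) gives

$$\lambda_i^+y_i^+=(1-\alpha)\lambda_iy_i+\alpha\sigma\mu+\alpha^2\Delta\lambda_i\Delta y_i. \tag{8}$$

Hence $|\mu^+-(1-\alpha+\alpha\sigma)\mu|\le\alpha^2K_k\mu$. Each of

$$\lambda_i^+y_i^+-\gamma_j\mu^+,\qquad\beta_j\mu^+-\|r_g^+\|,\qquad\beta_j\mu^+-\|r_f^+\|/w_k,$$

as well as the slack in (6), is therefore at least $\alpha\mu(c-C\alpha K_k)$. These quantities and $\mu^+$ are positive for $0<\alpha\le c/K_k$, with a smaller $c$. On that interval $(\lambda^+,y^+)>0$ by continuity. A safe step thus has length at least $\min(\bar\alpha,\chi c/K_k)$, and (6) gives the decrease. A fast step gives the factor $\rho$. If $K_k=O(\mu_k^{-a})$, we obtain $\mu_{k+1}^{-a}\ge\mu_k^{-a}+c$. ∎

**Lemma 2** *Under Assumptions 1–3, the set $\Omega'\cap\{\mu\le\mu_*\}$ is bounded for small $\mu_*>0$. Every run of either algorithm is bounded and has $\mu_k\to0$.*

*Proof.* Since $\mathcal C$ is nonempty and bounded, all level sets of the convex function $\max_ig_i$ are bounded. As $g(z)\le r_g$, a bound on $\mu$ bounds $z$, $y$, and $Dg(z)^T\lambda=-r_f-\Phi(z)$.

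Suppose that a point $\hat z$ from a fixed bounded set satisfies $g(\hat z)\le r_g-ce$. Then

$$\lambda^TDg(z)(\hat z-z)\le\lambda^T(g(\hat z)-g(z))\le P\mu-c\|\lambda\|_1,$$

which bounds $\lambda$. For small $\mu$ we can take $\hat z=\bar z$.

Along a run, convexity gives $r_g^{k+1}\ge(1-\alpha_k)r_g^k$. Hence $r_g^k\ge\theta r_g^0$ with $\theta=\prod_{i<k}(1-\alpha_i)$. The point $\hat z=\theta z^0+(1-\theta)\bar z$ then serves, because

$$g(\hat z)\le r_g^k-\theta y^0+(1-\theta)g(\bar z).$$

If $\mu_k$ stayed away from zero, the run would lie in a compact subset of $\{(\lambda,y)>0\}$. The directions would be bounded, and Lemma 1 would give a contradiction. ∎

### 3.2 Rates of Convergence

The rate results use the usual second-order sufficient condition.

**Assumption 4** *Some solution $(z^*,\lambda^*,y^*)$ of (2) satisfies $t^TD_zf(z^*,\lambda^*)t>0$ for all $t\ne0$ with $\Phi(z^*)^Tt=0$ and $a_i^Tt\le0$, $i\notin\mathcal N$.*

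We call Assumptions 1–4 the *standing assumptions*. They imply $\|z^k-z^*\|=O(\sqrt{\mu_k})$, with equality of orders if $\mathcal J\ne\emptyset$ (Lemma 4).

When $\mathcal J\ne\emptyset$, the central path, on which $r_f=0$, $r_g=0$, and $\Lambda Ye=\mu e$, has a limiting direction (Lemma 6):

$$t^*=\lim_{\mu\downarrow0}\frac{z(\mu)-z^*}{\sqrt\mu}\in V\setminus\{0\}.$$

Slow convergence arises when (3) fails in this direction, that is, when

$$Q(u)t^*\ne0\quad\text{for some }u\in U. \tag{9}$$

Define the increasing function

$$\nu(\sigma)=\frac{2(1-\sigma)}{1-3\sigma}\quad(0<\sigma<\tfrac13),\qquad\nu(\tfrac13)=\infty.$$

**Theorem 1** *Under the standing assumptions, every run of the basic algorithm has $\mu_k=O(k^{-2})$. If (3) holds, then $\mu_k\to0$ Q-linearly.*

**Theorem 2** *Suppose that the standing assumptions hold, that $\mathcal J\ne\emptyset$, and that (9) holds. Let $\bar\sigma\le\hat\sigma<\frac13$ and $\rho<|\mathcal J|/(4P)$. There is an open set of starting points, containing points with arbitrarily small gap, from which every run of the basic algorithm with all $\sigma_k\in[\bar\sigma,\hat\sigma]$ satisfies*

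$$ck^{-\nu(\hat\sigma)}\le\mu_k\le Ck^{-\nu(\bar\sigma)},\qquad k\ge1.$$

*The constants may depend on the starting point. In particular, $\mu_k\asymp k^{-\nu(\sigma)}$ when $\bar\sigma=\hat\sigma=\sigma$.*

Since $\nu(\sigma)\downarrow2$ as $\sigma\downarrow0$, the exponent in Theorem 1 cannot be raised. Theorem 2 holds however short the trial steps are, so the next result shows that its bound $\frac13$ is sharp.

**Theorem 3** *Suppose that the standing assumptions hold, that $\mathcal J\ne\emptyset$, and that $\rho<\gamma_{\min}|\mathcal J|/(4P)$.*

*(i) If $\bar\sigma>\frac13$, there is an $\alpha_*>0$ such that every run of the basic algorithm with trial steps at most $\alpha_*$ converges Q-linearly.*

*(ii) If $\bar\sigma\le\frac13$ and $\nu'<\nu(\bar\sigma)$, there is an $\alpha_*>0$ such that every such run has $\mu_k=O(k^{-\nu'})$.*

*Here $\alpha_*$ may depend on the problem, but not on $\bar\alpha$.*

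When (3) fails and $\sigma\ge\frac13$ is combined with long trial steps, we prove nothing beyond Theorem 1.

## 4 The Condition for Linear Convergence

Condition (3) clearly holds if the multiplier is unique or the constraints in $\mathcal B$ are affine. It also follows from a part of the CRCQ.

**Lemma 3** *If $Dg_{\mathcal B}$ has constant rank near $z^*$, then (3) holds.*

*Proof.* Choose $\mathcal I\subset\mathcal B$ so that the $a_i$, $i\in\mathcal I$, form a basis of $\operatorname{ran}A^T$. Complete $g_{\mathcal I}$ to a $C^2$ coordinate system near $z^*$. By constant rank, $g_{\mathcal B}$ does not depend on the added coordinates.

For $u\in U$ we therefore have $u^Tg_{\mathcal B}=\varphi\circ g_{\mathcal I}$ with $\varphi\in C^2$. The equation $A^Tu=0$ forces $\nabla\varphi(0)=0$. Hence

$$Q(u)=Dg_{\mathcal I}(z^*)^TD^2\varphi(0)\,Dg_{\mathcal I}(z^*),$$

and this matrix annihilates $V$. ∎

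As is customary for constraint qualifications, we test necessity by varying the mapping. For symmetric positive definite $M$, put

$$\Phi_M(z)=\Phi(z^*)+M(z-z^*).$$

This is the gradient of a strongly convex quadratic. Replacing $\Phi$ by $\Phi_M$ preserves the standing assumptions, the point $z^*$, the multiplier set, and the truth or falsity of (3).

**Theorem 4** *Suppose that the standing assumptions hold and $\mathcal J\ne\emptyset$. If (3) fails, then $\Phi_M$ satisfies (9) for almost every $M$. Consequently, (3) holds if and only if the basic algorithm converges Q-linearly for every $M$, all admissible parameters, and all starting points in $\Omega_0$.*

For an example in two variables, consider

$$\min z_2\qquad\text{subject to}\qquad\tfrac12\|z\|^2-z_2\le0,\quad\|z\|^2-z_2\le0,\quad-z_1\le0.$$

The standing assumptions hold with $z^*=0$, $\mathcal B=\{1,2\}$, and $\mathcal J=\{3\}$. For $u=(1,-1)\in U$ we have $Q(u)=-I$, so (9) holds. With $\sigma=0.2$ and $\rho<1/12$, Theorem 2 gives an open set of starting points with $\mu_k\asymp k^{-4}$.

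The first constraint is redundant, and deleting it makes every run linear. Deleting the third constraint instead restores strict complementarity.

## 5 Proof of the Rate Results

The standing assumptions are in force throughout. Averaging $\lambda^*$ with other multipliers preserves Assumption 4, so we take $\lambda^*_{\mathcal B}>0$.

All estimates refer to points with $\mu<\mu_*$, where $\mu_*$ is sufficiently small. The constants in Lemmas 4–7 depend only on the problem, $\gamma_{\min}$, and $\beta_{\max}$. We write $\delta=z-z^*$.

Subsections 5.1 and 5.2 estimate the iterates and the steps, which suffices for Theorem 1. Subsections 5.3 and 5.4 find the leading terms of a step. The last two subsections follow these terms along a run.

### 5.1 Bounds for the Iterates

**Lemma 4** *On $\Omega'$ we have $\delta=O(\sqrt\mu)$, $A\delta=O(\mu)$, and $\operatorname{dist}(\lambda,\mathcal S_\lambda)=O(\sqrt\mu)$. Moreover,*

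$$\lambda_i\asymp1,\ y_i\asymp\mu\ \ (i\in\mathcal B);\qquad\lambda_i\asymp y_i\asymp\sqrt\mu\ \ (i\in\mathcal J);\qquad\lambda_i\asymp\mu,\ y_i\asymp1\ \ (i\in\mathcal N).$$

*If $\mathcal J\ne\emptyset$, then $\|\delta\|\asymp\sqrt\mu$.*

*Proof.* Put $W=\delta^T\Phi(z)+\lambda^{*T}g(z)$. Taylor's formula and monotonicity give

$$W\ge\int_0^1(1-s)\,\delta^TD_zf(z^*+s\delta,\lambda^*)\,\delta\,ds\ge0. \tag{10}$$

Convexity gives $Dg(z)\delta\ge r_g-y+y^*$. Substituting this into $-\delta^Tr_f=\delta^T\Phi(z)+\lambda^TDg(z)\delta$ and using Lemma 2, we obtain

$$W+\lambda^{*T}y+\lambda^Ty^*\le P\mu-\delta^Tr_f-(\lambda-\lambda^*)^Tr_g\le C(\mu+\sqrt\mu\,\|\delta\|). \tag{11}$$

Suppose that $\|\delta\|/\sqrt\mu\to\infty$ along a sequence. We may assume that $\delta$ converges and $\delta/\|\delta\|\to t$. The right side of (11) is $o(\|\delta\|^2)$. Divide (10) by $\|\delta\|^2$ and pass to the limit. The limiting integrand is continuous and nonnegative, so $t^TD_zf(z^*,\lambda^*)t=0$.

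For $i\notin\mathcal N$ we have $a_i^T\delta\le g_i(z)\le C\mu$, so $a_i^Tt\le0$. Hence $\Phi(z^*)^Tt=-\sum_i\lambda_i^*a_i^Tt\ge0$. On the other hand,

$$\Phi(z^*)^T\delta\le\Phi(z)^T\delta=W+\lambda^{*T}(y-r_g)=o(\|\delta\|^2).$$

Thus $\Phi(z^*)^Tt=0$, contradicting Assumption 4.

It follows that $\delta=O(\sqrt\mu)$ and $y_{\mathcal J}=O(\sqrt\mu)$. By (11), $y_{\mathcal B}$ and $\lambda_{\mathcal N}$ are $O(\mu)$, so $A\delta=g_{\mathcal B}(z)+O(\mu)=O(\mu)$.

Hoffman's lemma [9] bounds the distance to a fixed nonempty polyhedron by a multiple of the violation of its constraints. It yields

$$\operatorname{dist}(\lambda,\mathcal S_\lambda)\le C(\|f(z^*,\lambda)\|+\|\lambda_{\mathcal N}\|)\le C(\|r_f\|+\|\delta\|+\mu). \tag{12}$$

In particular, $\lambda_{\mathcal J}=O(\sqrt\mu)$. The componentwise lower bounds follow from $\lambda_iy_i\ge\gamma_{\min}\mu$ and boundedness. Finally, $y_i\le C(\|\delta\|+\mu)$ for $i\in\mathcal J$, which gives the last claim. ∎

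### 5.2 Bounds for the Steps

**Lemma 5** *On $\Omega'$, for $\sigma\in[0,\frac12]$, the solution of (4) satisfies*

$$\Delta z=O(\sqrt\mu),\qquad|\Delta\lambda_i|\le C\lambda_i,\qquad|\Delta y_i|\le Cy_i.$$

*With $u=\Pi_U\Delta\lambda_{\mathcal B}$, we have $\Delta z=\Pi_V\Delta z+O(\mu)$ and $\Delta\lambda_{\mathcal B}=u+O(\sqrt\mu)$. For $\alpha\in[0,1]$,*

$$r_g^+=(1-\alpha)r_g+O(\alpha^2\mu),\qquad f^+=(1-\alpha)f+\alpha^2\big[Q(u)\Pi_V\Delta z+O(\mu)\big]. \tag{13}$$

*If the right side of (4) is replaced by any vector of size $O(\mu^2)$, the solution is $O(\mu)$.*

*Proof.* Consider a general right side $(b_1,b_2,b_3)$. Scale the last row by $(\Lambda Y)^{-1/2}$, take squared norms, and eliminate $\Delta\lambda^T\Delta y$ by means of the first two rows. This gives

$$E:=2\Delta z^TD_zf\Delta z+\sum_i\Big(\frac{y_i}{\lambda_i}\Delta\lambda_i^2+\frac{\lambda_i}{y_i}\Delta y_i^2\Big)=\|(\Lambda Y)^{-1/2}b_3\|^2+2b_1^T\Delta z+2b_2^T\Delta\lambda.$$

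By Lemma 4, $\mu\|(\Delta\lambda,\Delta y)\|^2\le CE$ and $\|\Delta y_{\mathcal B\cup\mathcal J}\|^2\le CE$.

The form $d^TD_zf(z,\lambda^*)d+\|Dg_{\mathcal B\cup\mathcal J}(z)d\|^2$ is positive definite at $z^*$ by Assumption 4, and hence uniformly so nearby. Since $\lambda\ge c\lambda^*$, we obtain $\|\Delta z\|^2\le C(E+\|b_2\|^2)$. Inserting these bounds into the identity for $E$ gives

$$E\le C\big(\|b_1\|^2+(\|b_2\|^2+\|b_3\|^2)/\mu\big).$$

For a right side of size $O(\mu^2)$ we get $E=O(\mu^3)$, which proves the last assertion. For (4) itself we get $E=O(\mu)$, which proves the first three bounds.

The first two rows of (4) now give $A^T\Delta\lambda_{\mathcal B}=O(\sqrt\mu)$ and $A\Delta z=O(\mu)$. These are the claims about projections. The expansion of $r_g^+$ is Taylor's formula. Since $f$ is affine in $\lambda$,

$$f^+=(1-\alpha)f+O(\alpha^2\|\Delta z\|^2)+\alpha\big(Dg(z+\alpha\Delta z)-Dg(z)\big)^T\Delta\lambda.$$

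The last term is $\alpha^2[Q(\Delta\lambda_{\mathcal B})\Delta z+O(\mu)]$, and (13) follows. ∎

*Proof of Theorem 1.* By Lemmas 2 and 5, Lemma 1 applies for large $k$ with

$$K_k=C\big(1+\|Q(u)\Pi_V\Delta z\|/\mu_k\big)\le C\big(1+\|u\|/\sqrt{\mu_k}\big). \tag{14}$$

This is $O(\mu_k^{-1/2})$ in general and $O(1)$ under (3). ∎

### 5.3 A Limiting System

For the rest of Section 5 we assume $\mathcal J\ne\emptyset$ and work in $\Omega$. We scale by the mean of the products in $\mathcal J$:

$$m=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\lambda_iy_i\asymp\mu,\qquad\epsilon=\sqrt m,\qquad v=\Lambda Ye/m,\qquad t=\Pi_V\delta/\epsilon.$$

Let $\ell$ be the projection of $\lambda_{\mathcal B}$ onto $\lambda^*_{\mathcal B}+U$. By Lemma 4, $\delta=\epsilon t+O(\mu)$ and $\lambda_{\mathcal B}=\ell+O(\epsilon)$. For $i\in\mathcal J$,

$$y_i=-\epsilon\,a_i^Tt+O(\mu),\qquad\lambda_i=-\epsilon\,v_i/(a_i^Tt)+O(\mu). \tag{15}$$

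Hence $X=(t,\ell)$ stays in a compact subset of the convex set

$$\mathcal D=\{t\in V\mid a_i^Tt<0,\ i\in\mathcal J\}\times\{\ell\in\lambda^*_{\mathcal B}+U\mid\ell>0\}.$$

Expanding $f=O(\mu)$ about $z^*$ and projecting onto $V$ gives

$$\Pi_V\Big[H(\lambda_{\mathcal B})\delta+\sum_{i\in\mathcal J}\lambda_ia_i\Big]=O(\mu). \tag{16}$$

We also have $g_{\mathcal B}(z)=A\delta+\frac m2q(t,t)+O(\epsilon^3)$ and $\Pi_UA=0$. With $b=(r_g)_{\mathcal B}/m$, these facts yield

$$\Pi_V\Big[H(\ell)t-\sum_{i\in\mathcal J}\frac{v_ia_i}{a_i^Tt}\Big]=O(\epsilon),\qquad\Pi_U\Big[b-\frac{v_{\mathcal B}}\ell-\frac12q(t,t)\Big]=O(\epsilon). \tag{17}$$

This suggests the mapping $\Psi=(\Psi_1,\Psi_2):\mathcal D\to V\times U$ given by

$$\Psi(t,\ell)=\Big(\Pi_V\Big[H(\ell)t-\sum_{i\in\mathcal J}\frac{a_i}{a_i^Tt}\Big],\ -\Pi_U\Big[\frac e\ell+\frac12q(t,t)\Big]\Big).$$

Its derivative is $G(X,e)$, where $G(X,v)$ acts on $(d,u)\in V\times U$ by

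$$G(X,v)(d,u)=\Big(\Pi_V\Big[H(\ell)d+Q(u)t+\sum_{i\in\mathcal J}\frac{v_i\,a_i^Td}{(a_i^Tt)^2}a_i\Big],\ \Pi_U\Big[\frac{v_{\mathcal B}u}{\ell^2}-q(t,d)\Big]\Big).$$

Because $d^TQ(u)t=u^Tq(t,d)$, the quadratic form of $G(X,v)$ is

$$d^TH(\ell)d+\sum_{i\in\mathcal J}v_i\Big(\frac{a_i^Td}{a_i^Tt}\Big)^2+\sum_{i\in\mathcal B}v_i\Big(\frac{u_i}{\ell_i}\Big)^2.$$

This form is positive definite for $v>0$, by Assumption 4 and $\ell>0$. Thus $G(X,v)^{-1}$ is uniformly bounded at the points we consider, and $\Psi$ is strongly monotone on compact convex subsets of $\mathcal D$.

We shall also use points satisfying

$$r_f=0,\qquad r_g=\mu\bar r,\qquad\Lambda Ye=\mu e,\qquad(\lambda,y)>0. \tag{18}$$

They exist for each fixed $\bar r$ and all small $\mu$. Indeed, they correspond to zeros of $\Phi+\partial\psi$, where $\psi(z)=-\mu\sum_i\log(\mu\bar r_i-g_i(z))$. This operator is maximal monotone, since both summands are and $\Phi$ has full domain. A maximal monotone operator with bounded domain is surjective; see [1] for both facts.

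**Lemma 6** *$\Psi$ has exactly one zero $X^*=(t^*,\ell^*)$, and $\delta/\sqrt\mu\to t^*$ along the central path. Define*

$$h=\Big(\frac{\Lambda Ye}\mu-e,\ \frac{r_g}\mu\Big),\qquad\xi=\ell-\ell^*,\qquad p=\Big(\xi,\ \Big(\frac{\lambda_iy_i-m}\mu\Big)_{i\in\mathcal J}\Big).$$

*Then $X-X^*$ is both $O(\|h\|+\epsilon)$ and $O(\|p\|+\epsilon)$.*

*Proof.* Since $v-e$ and $b$ are $O(\|h\|)$, (17) gives $\Psi(X)=O(\|h\|+\epsilon)$. On the central path $h=0$, so every limit point of $X$ is a zero of $\Psi$. Strong monotonicity gives uniqueness and the first bound.

The first relation in (17) also gives $\Psi_1(t,\ell^*)=O(\|p\|+\epsilon)$. Since $\Psi_1(\cdot,\ell^*)$ is strongly monotone, $t-t^*=O(\|p\|+\epsilon)$. ∎

### 5.4 The Effect of One Step

The vector $h$ is the usual measure of deviation from the path, and each step disturbs it by $O(\alpha^2)$. The corresponding disturbance of $p$ is only $O(\alpha^2(\|p\|+\epsilon))$. This cancellation lets us follow the multiplier error down to the scale $\sqrt\mu$, as the threshold $\frac13$ requires.

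**Lemma 7** *For $\sigma\in[0,\frac12]$ and $\alpha\in[0,1]$,*

$$\mu^+=\mu\big(1-(1-\sigma)\alpha+O(\alpha^2)\big),\qquad u=-\sigma\xi+O(\|h\|\|p\|+\epsilon), \tag{19}$$

$$f^+=(1-\alpha)f+\alpha^2\epsilon\Big[\frac{\sigma(1-\sigma)}2Q(\xi)t^*+O(\|h\|\|p\|+\epsilon)\Big]. \tag{20}$$

*If $\alpha$ is below a fixed positive constant, then*

$$h^+=(1-\sigma\alpha)h+O(\alpha^2),\qquad p^+=(1-\sigma\alpha)p+\alpha\,O\big((\alpha+\|h\|)\|p\|+\epsilon\big). \tag{21}$$

*If $\sigma=0$ and $(\lambda^+,y^+)>0$, then*

$$\mu^+\ge\frac{|\mathcal J|}{4P}\,m\,(1-C\epsilon). \tag{22}$$

*Proof.* Put $d=\Pi_V\Delta z/\epsilon$ and $\sigma'=\sigma\mu/m$. The last row of (4) reads

$$\Delta\lambda_i/\lambda_i+\Delta y_i/y_i=\sigma'/v_i-1. \tag{23}$$

For $i\in\mathcal J$, the second row of (4), together with (15) and (23), gives

$$\frac{\Delta y_i}{y_i}=\frac{a_i^Td}{a_i^Tt}+O(\epsilon),\qquad\frac{\Delta\lambda_i}\epsilon=\frac{v_i-\sigma'}{a_i^Tt}+\frac{v_i\,a_i^Td}{(a_i^Tt)^2}+O(\epsilon). \tag{24}$$

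For the indices in $\mathcal B$, (23) and Lemma 5 give

$$\begin{aligned}
\Delta y_{\mathcal B}/m&=(\sigma'e-v_{\mathcal B})/\ell-v_{\mathcal B}u/\ell^2+O(\epsilon),\\
\Pi_VDg_{\mathcal B}(z)^T\Delta\lambda_{\mathcal B}&=\epsilon\,\Pi_VQ(u)t+O(\epsilon^2),\\
\Pi_UDg_{\mathcal B}(z)\Delta z&=m\,\Pi_Uq(t,d)+O(\epsilon^3).
\end{aligned}$$

Apply $\Pi_V/\epsilon$ to the first row of (4), and $\Pi_U/m$ to the $\mathcal B$ part of the second row. The result is

$$G(X,v)(d,u)=\Big(\Pi_V\sum_{i\in\mathcal J}\frac{\sigma'-v_i}{a_i^Tt}a_i,\ \Pi_U\Big[b+\frac{\sigma'e-v_{\mathcal B}}\ell\Big]\Big)+O(\epsilon).$$

By (17), $G(X,v)(t,0)=(2\Pi_VH(\ell)t,\,-\Pi_Uq(t,t))+O(\epsilon)$. Set $d'=d+\frac12(1-\sigma')t$. Combining the last two formulas and using (17) again, we find

$$G(X,v)(d',u)=-\sigma'\,\Psi(X)+O(\epsilon). \tag{25}$$

Now $G(X,v)=D\Psi(X)+O(\|h\|)$ and $\sigma'=\sigma+O(\|h\|)$. Also,

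$$\Psi(X)=D\Psi(X)(X-X^*)+O(\|X-X^*\|^2).$$

Using both bounds of Lemma 6, we obtain from (25) that

$$(d',u)=-\sigma(X-X^*)+O(\|h\|\|p\|+\epsilon).$$

This proves the formula for $u$. It also shows that

$$d'=O(\|p\|+\epsilon),\qquad d=-\tfrac12(1-\sigma)t^*+O(\|h\|+\epsilon),$$

so (20) follows from (13).

The formula for $\mu^+$ follows from (8) and Lemma 5. Likewise, (8) and (13) give $\mu^+h^+=(1-\alpha)\mu h+O(\alpha^2\mu)$, which is the first part of (21) after division by $\mu^+$. The $\xi$ component of the second part follows from $\xi^+=\xi+\alpha u$.

For the remaining components, take $i\in\mathcal J$, so that $v_i=1+O(\|p\|)$. By (23) and (24), both $\Delta y_i/y_i$ and $\Delta\lambda_i/\lambda_i$ equal $-\frac12(1-\sigma')+O(\|p\|+\epsilon)$. Hence

$$\Delta\lambda_i\Delta y_i=m\big[\tfrac14(1-\sigma')^2+O(\|p\|+\epsilon)\big].$$

The leading term does not depend on $i$. Subtracting from (8) its mean over $\mathcal J$, we get

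$$\lambda_i^+y_i^+-m^+=(1-\alpha)(\lambda_iy_i-m)+O\big(\alpha^2\mu(\|p\|+\epsilon)\big).$$

Division by $\mu^+$ completes the proof of (21).

Finally, if $\sigma=0$, then (25) gives $d'=O(\epsilon)$. Both relative changes above are then $-\frac12+O(\epsilon)$, as in the linear case [11]. Thus $\lambda_i^+y_i^+\ge\frac14\lambda_iy_i(1-C\epsilon)$ for $i\in\mathcal J$, and (22) follows. ∎

### 5.5 Proof of Theorem 2

The argument has two halves that support each other. If the steps so far have been short, the multiplier error keeps its direction. The remainders in (20) then all push the residual the same way, and the residual test forces further short steps.

Fix $\eta>0$. For a small $\vartheta>0$, consider starting points with $\mu_0<\mu_*$ and

$$\|Q(\xi^0)t^*\|>\eta\pi,\qquad\|h^0\|<\vartheta,\qquad\sqrt{\mu_0}<\vartheta^2\pi,\qquad\text{where }\pi=\|p^0\|. \tag{26}$$

In the induction below, constants are independent of $\vartheta$, of $k$, and of the starting point. Define

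$$s_j=\sum_{i<j}\alpha_i,\qquad s_j'=\sum_{i<j}\sigma_i\alpha_i,\qquad B_j=\tfrac12(s_j-3s_j'),\qquad\Theta_j=\prod_{i<j}(1-\sigma_i\alpha_i).$$

With $\omega=\frac12(1-3\hat\sigma)>0$ we have $B_j\ge\omega s_j$. Put $\zeta=\min(\bar\sigma,\omega/2)$.

*The induction.* We claim that, for every $k$, the first $k$ steps are safe and

$$\sum_{j<k}\alpha_j^2\exp(\zeta s_j)\le\vartheta. \tag{27}$$

This is trivial for $k=0$. Assume it for some $k$. Then $\alpha_j\le\sqrt\vartheta$ for $j<k$, so (21) applies to these steps. From (19), (21), and (27) we obtain, for $j\le k$,

$$\mu_j\asymp\mu_0\exp(s_j'-s_j),\qquad\Theta_j\asymp\exp(-s_j'),\qquad\|h^j\|\le C\vartheta\exp(-\zeta s_j). \tag{28}$$

In particular,

$$\epsilon_j/\Theta_j\asymp\sqrt{\mu_0}\exp(-B_j)\le\vartheta^2\pi\exp(-B_j). \tag{29}$$

By (21), the vectors $\tilde p^j=p^j/\Theta_j$ satisfy

$$\|\tilde p^{j+1}-\tilde p^j\|\le C\alpha_j(\alpha_j+\|h^j\|)\|\tilde p^j\|+C\vartheta^2\pi\,\alpha_j\exp(-\omega s_j),\qquad j<k.$$

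Since $\alpha_j\le1$, we have $\sum_j\alpha_j\exp(-\zeta s_j)\le C$. The coefficients of $\|\tilde p^j\|$ therefore sum to $O(\vartheta)$, and the last terms sum to $O(\vartheta^2\pi)$. The discrete Gronwall inequality gives

$$\|p^j/\Theta_j-p^0\|\le C\vartheta\pi,\qquad j\le k. \tag{30}$$

At iterate $k$ we have $m/\mu\ge1-C\vartheta$ and $\epsilon\le C\vartheta$. For small $\vartheta$, (22) and the bound on $\rho$ show that the fast step is rejected. Thus step $k$ is safe.

Let $n$ be the unit vector in the direction of $Q(\xi^0)t^*$. By (26) and (30),

$$n^TQ(\xi^j)t^*\ge(\eta-C\vartheta)\Theta_j\pi.$$

By (28)–(30), the error term inside the bracket in (20) is $O(\vartheta\Theta_j\pi)$. For small $\vartheta$ it follows that

$$n^Tf^{j+1}\ge(1-\alpha_j)\,n^Tf^j+c\,\alpha_j^2\epsilon_j\Theta_j\pi,\qquad j\le k.$$

This includes $j=k$, because (20) holds for all $\alpha\le1$.

Put $\phi_j=n^Tf^j/\mu_j$. The residual test gives $|\phi_j|\le\beta_{\max}$. Divide the last inequality by $\mu_j$, and use (29) and $\mu_{j+1}/\mu_j=1+O(\alpha_j)$. We obtain

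$$\alpha_j^2\exp(B_j)\le C\vartheta^2(\phi_{j+1}-\phi_j+C\alpha_j).$$

For an integer $l\ge0$, the set $I_l=\{j\le k\mid l\le s_j<l+1\}$ consists of consecutive indices whose step lengths sum to at most 2. The differences $\phi_{j+1}-\phi_j$ telescope over $I_l$, so

$$\sum_{j\in I_l}\alpha_j^2\exp(B_j)\le C\vartheta^2. \tag{31}$$

On $I_l$ we have $\zeta s_j-B_j\le-\omega l/2$. Summation over $l$ gives

$$\sum_{j\le k}\alpha_j^2\exp(\zeta s_j)\le C\vartheta^2\le\vartheta$$

for small $\vartheta$. This completes the induction, and we now fix $\vartheta\le\frac14$ accordingly.

*The rates.* Constants may now depend on the starting point. If $s_k\ge1$, take $l=\lfloor s_k\rfloor-1$. Every step is at most $\frac12$, so the steps in $I_l$ sum to at least $\frac12$. The Cauchy–Schwarz inequality gives $\frac14\le k\sum_{j\in I_l}\alpha_j^2$.

Since $B_j\ge B_k-1$ on $I_l$, (31) yields $\exp(B_k)\le Ck$. This bound is trivial when $s_k<1$. Now $s_k-s_k'=\nu(s_k'/s_k)B_k$, so (28) gives

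$$c\exp(-\nu(\hat\sigma)B_k)\le\mu_k\le C\exp(-\nu(\bar\sigma)B_k).$$

The left inequality proves the lower bound of the theorem. By (14), (19), (29), (30), and the right inequality,

$$K_k\le C(1+\|p^k\|/\epsilon_k)\le C\exp(B_k)\le C\mu_k^{-1/\nu(\bar\sigma)}.$$

Lemma 1 gives the upper bound.

*The starting points.* By (9) there is a unit vector $\bar u\in U$ with $Q(\bar u)t^*\ne0$. Take $\eta=\frac12\|Q(\bar u)t^*\|$ and the corresponding $\vartheta$.

For small $\bar\pi>0$, put $\bar\ell=\ell^*+\bar\pi\bar u$. The implicit function theorem gives $\bar t=t^*+O(\bar\pi)$ with $\Psi_1(\bar t,\bar\ell)=0$. Define $\bar r$ by $\bar r_{\mathcal B}=-\Psi_2(\bar t,\bar\ell)$, with all other components zero. Fix $\bar\pi$ so small that $\|\bar r\|<\min(\vartheta,\beta_{\min})$.

At the points (18), relation (17) gives $\Psi(X)=\Psi(\bar t,\bar\ell)+O(\epsilon)$. Hence $p\to(\bar\pi\bar u,0)$ as $\mu\downarrow0$. For all small $\mu$, these points satisfy (26) and lie in the interior of $\Omega_0$. The conditions (26) are open, so the proof is complete. ∎

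The lower bound made no use of backtracking. From the same starting points, it holds for any step lengths in $(0,1]$ along directions with $\sigma_k\in[\bar\sigma,\hat\sigma]$, provided that the iterates remain in $\Omega$.

### 5.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Since $m\ge\gamma_{\min}\mu$ and $\mu_k\to0$, (22) shows that all late steps are safe. For small $\alpha_*$, (19) and $\mu_k\to0$ imply $\sum_k\alpha_k=\infty$. By (21),

$$\|h^{k+1}\|\le(1-\bar\sigma\alpha_k)\|h^k\|+C\alpha_*\alpha_k.$$

Hence $\|h^k\|\le C\alpha_*$ for large $k$, with $C$ independent of $\alpha_*$ and of the run.

Choose $\theta\in(0,\frac12]$ with $\theta<\bar\sigma/(1-\bar\sigma)$, and put $R_k=\|p^k\|/\mu_k^\theta$. For large $k$, (19) and (21) give

$$R_{k+1}\le\big(1-\alpha_k[\bar\sigma-\theta(1-\bar\sigma)-C\alpha_*]\big)R_k+C\alpha_k.$$

The bracket is positive for small $\alpha_*$, so $R_k$ is bounded. By (14) and (19), $K_k=O(\mu_k^{\theta-1/2})$.

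In case (i) we may take $\theta=\frac12$, and Lemma 1 gives linear convergence. In case (ii), Lemma 1 gives the exponent $2/(1-2\theta)$, which tends to $\nu(\bar\sigma)$ as $\theta\uparrow\bar\sigma/(1-\bar\sigma)$. ∎

*Proof of Theorem 4.* Suppose that (3) fails, and choose $u\in U$ with $Q(u)V\ne\{0\}$. The mapping $\Psi$ for $\Phi_M$ is analytic in $(X,M)$ and has a unique, nonsingular zero. Hence $M\mapsto Q(u)t^*(M)$ is analytic on the connected cone of symmetric positive definite matrices. Its zero set has measure zero if we can find one $M$ at which it does not vanish.

The first factor of $\mathcal D$ is a nonempty open cone in $V$, so it contains a vector $\hat t$ with $Q(u)\hat t\ne0$. The multiplier set is bounded by the Slater condition. For $s>0$, the function

$$\sum_{i\in\mathcal B}\log\ell_i+\tfrac12s^2\,q(\hat t,\hat t)^T\ell$$

therefore has a maximizer $\ell$ on the second factor of $\mathcal D$. Stationarity says that $\Psi_2(s\hat t,\ell)=0$. We also have $\Psi_1(s\hat t,\ell)=0$ provided that

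$$M\hat t=s^{-2}\sum_{i\in\mathcal J}\frac{a_i}{a_i^T\hat t}-Q(\ell)\hat t.$$

The inner product of the right side with $\hat t$ is $|\mathcal J|s^{-2}-O(1)$, which is positive for small $s$. Some symmetric positive definite $M$ thus satisfies this equation. For this matrix $t^*(M)=s\hat t$, as required.

The stated equivalence now follows from Theorems 1 and 2. ∎

## 6 Convergence of the Weighted Variant

The remainder in (13) is always $O(\alpha^2\sqrt\mu)$, and Lemmas 4 and 5 tolerate a residual $r_f$ of size $\sqrt\mu$. The test on $r_f$ is therefore tighter than it needs to be when $\mathcal J\ne\emptyset$. The weight (7) detects this case from the size of $\min(\lambda,y)$, a quantity also used in active-set identification [4]. A different scaling of this residual, by the size of the multipliers, appears in [7].

**Theorem 5** *Under the standing assumptions, every run of the weighted algorithm has $\mu_k\to0$ Q-linearly, for all admissible parameters. If $\mathcal J=\emptyset$, the convergence is superlinear with Q-order at least $1+\hat\tau$.*

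*Proof.* If $\mathcal J\ne\emptyset$, Lemma 4 gives $w_k\ge c\mu_k^{-1/2}$ for large $k$. By Lemma 5, Lemma 1 then applies with $K_k=O(1)$.

If $\mathcal J=\emptyset$, Lemma 4 shows that $w_k$ is bounded, so $r_f=O(\mu)$. We check that the superlinear behavior established in [12, 13] survives.

Expansion (16) holds with an empty sum, and $H(\lambda_{\mathcal B})$ is now uniformly positive definite on $V$. Together with $A\delta=O(\mu)$, this gives $\delta=O(\mu)$. By (12), the iterate $x=(z,\lambda,y)$ is within $O(\mu)$ of a solution $\hat x$ of (2). By Taylor's formula, $\hat x-x$ satisfies (4) with $\sigma=0$ up to an error $O(\mu^2)$. The last assertion of Lemma 5 shows that the fast direction is $O(\mu)$.

The rest follows [12, Section 5.6]. Put $\psi_k=\mu_k^{\hat\tau}/\bar\gamma^j$, where $j$ counts the fast steps so far. Safe steps decrease $\psi_k$, and fast steps at least halve it. Since also $\mu_k\to0$, we have $\psi_k\to0$.

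A step of length $1-\psi_k$ multiplies all products and residuals by $\psi_k$, up to errors $O(\mu_k^2)$. The products stay positive along the way. Passing from $(\gamma_j,\beta_j)$ to $(\gamma_{j+1},\beta_{j+1})$ provides margins of at least $c\bar\gamma^j\psi_k\mu_k=c\mu_k^{1+\hat\tau}$, which absorb these errors. For large $k$ this step is therefore accepted, and

$$\mu_{k+1}\le2\psi_k\mu_k\le2\bar\gamma^{-k}\mu_k^{1+\hat\tau}.$$

The first inequality gives $\mu_{k+1}/\mu_k\to0$, and hence $k=o(|\log\mu_k|)$. The second then gives $\liminf_k\log\mu_{k+1}/\log\mu_k\ge1+\hat\tau$. ∎
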